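# Greedy-based Value Representation in Arbitrary Cooperative Games: Global Convergence and Sharp Exploration Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy-based value representation (GVR) reshapes targets and replays a superior action so that the optimal joint action becomes the only self-transition node (STN) of a value decomposition. The existing argument allows one superior action, relies on an approximation, and does not address whether training converges. We remove these restrictions. For linear decomposition, we prove that GVR converges to the optimal joint action from every initialization, in every cooperative matrix game with an optimality gap, under explicit conditions on its parameters. Once the optimum has been observed, polynomially many gradient steps suffice. We also determine how much exploration GVR tolerates. With $n$ agents, the critical rate is of order $1/n$ for linear decomposition and $(\ln n)/n$ for monotonic decomposition, and we identify the leading constants. Above it, some game has a non-optimal STN for every replay weight. Adding greedy episodes to the training batch restores the guarantees at every exploration rate.

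## 1 Introduction

Value decomposition trains a team from a shared reward and then lets each agent maximize its own utility. Linear value decomposition (LVD) adds the utilities (Sunehag et al., 2017). Monotonic value decomposition (MVD) combines them through a nondecreasing mixer (Rashid et al., 2018). Neither represents every payoff, so the fitted function may favor a poor joint action.

One remedy is to enlarge the function class (Son et al., 2019; Wang et al., 2021b). Another is to bias the fit (Rashid et al., 2020; Wan et al., 2022; Tao et al., 2026). Appendix A discusses this work.

GVR (Wan et al., 2022) combines inferior target shaping (ITS) with superior experience replay (SER). Its main result says that a large enough replay weight makes the optimal node the unique STN. The argument has four limits.

- It allows at most one superior action. Imposed at every node, this forces positive non-optimal payoffs to be nearly equal.
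- It replaces the fitted value of the greedy action by its true value.
- It treats MVD through an affine mixer.
- It concerns fixed points only, so it does not exclude cycling.

Our contributions are as follows.

1. We prove uniqueness of the STN without approximation, for any number of superior actions, and find the asymptotically exact range of exploration rates in which it holds. We do this for LVD (Theorem 1) and for the class of all monotonic mixers (Theorem 2).
2. We show that greedy episodes extend uniqueness to every exploration rate, with parameters that do not depend on the team size (Proposition 2).
3. Our main result strengthens uniqueness to **global convergence of training** for LVD (Theorem 3). It gives a polynomial bound for full-batch updates, and almost sure convergence for sampled updates from an empty buffer.

## 2 Preliminaries

### 2.1 Cooperative Games and Value Decomposition

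As in the analysis of Wan et al., we fix a state and take the true Q values as given. There are $n\ge2$ agents with $m\ge2$ actions each. The payoff $\mathcal Q(u)$ has a positive maximum, which we scale to $1$. Fix an optimal action $s$.

Under LVD, the joint Q value function is $Q(u)=\sum_a\mathcal U^a(u^a)$. Under MVD, it is any nondecreasing function of the utilities $\mathcal U^a(u^a)$. Equivalently, $Q$ is monotone with respect to some ranking of each agent's actions. A joint action $g$ is *greedy* if each $g^a$ maximizes $\mathcal U^a$.

Let $\mu_g$ be independent $\epsilon$-greedy exploration around $g$, with $\epsilon\in(0,1]$. Put
$$r=\epsilon/m,\qquad q=(m-1)r,\qquad p=1-q .$$
Each agent plays its greedy action with probability $p$ and each other action with probability $r$. Training data follow
$$\pi_g=(1-\zeta)\,\delta_g+\zeta\,\mu_g,\qquad \zeta\in(0,1],$$
where $\delta_g$ is the point mass at $g$. The original GVR has $\zeta=1$. A smaller $\zeta$ adds purely greedy episodes.

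Let $d_g(u)$ count the agents with $u^a\ne g^a$, and define
$$c=\mathbb E_{\pi_g}d_g=\zeta nq,\qquad \kappa=\pi_g(u\ne g)=\zeta(1-p^n),\qquad \ell=1+(n-1)q .$$
Then $\mathbb E_{\pi_g}d_g^2=c\ell$. Cauchy–Schwarz and $\kappa\le\min(c,\zeta)$ give
$$c\le\kappa\ell\le2c. \tag{1}$$

### 2.2 GVR and Self-transition Nodes

Fix $\alpha\in(0,1]$ and a margin $e_0\in[0,1]$. An action $u$ is *superior* at $g$ if $\mathcal Q(u)>\mathcal Q(g)+e_0|\mathcal Q(g)|$. This is the rule of Wan et al. when $\mathcal Q(g)\ge0$. All other actions $u\ne g$ are *inferior*. The ITS target is
$$y(u)=\begin{cases}\mathcal Q(u),&u=g\text{ or }u\text{ superior},\\ Q(g)-\alpha|Q(g)|,&u\text{ inferior}.\end{cases}$$
SER replays the single action of highest priority, which is $s$ after sufficient exploration. With replay weight $w$, the loss of a candidate $Q'$ is
$$L(Q')=\mathbb E_{\pi_g}(y-Q')^2+w\,\mathbf 1\{s\text{ superior}\}\,(1-Q'(s))^2. \tag{2}$$

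**Definition 1.** A pair $(g,Q)$ is an *STN* if $g$ is greedy for $Q$ and $Q$ minimizes (2) over the function class, with $y$ computed from $Q(g)$. It is *strict* if each agent has a unique greedy action. A *trap* is an STN at which a superior action exists.

By design, GVR accepts any action within a factor $1+e_0$ of the optimum. Its guarantee is therefore the absence of traps. In Sections 3 and 4.1 we assume
$$\theta:=\frac{e_0}{\alpha(1+e_0)}\in(0,1).$$

## 3 Investigation of the STNs for LVD and MVD

### 3.1 Expression of the Joint Q Value Function

**Proposition 1.** For LVD and MVD, and all $\epsilon,\zeta$, every action at which no superior action exists is the greedy action of a strict STN.

The proof is in Appendix B. It gives an explicit linear STN $Q^\star$ at $s$.

For the rest of this section let $\zeta=1$. Write $\mu=\mu_g$, with marginals $\mu^a$, and set
$$K(u,u')=1+\sum_a\Big(\frac{\mathbf 1\{u^a=u'^a\}}{\mu^a(u^a)}-1\Big).$$
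Independence gives $\mathbb E_\mu[\phi\,K(u,\cdot)]=\phi(u)$ for every additive $\phi$. This is the classical projection onto additive functions (Hoeffding, 1948), used for LVD by Wang et al. (2021a). When $s$ is superior, the linear fit satisfies
$$Q(u)=\mathbb E_\mu[y\,K(u,\cdot)]+w(1-Q(s))K(u,s),\qquad K(g,u)=\frac{\ell-d_g(u)}{p}.$$

Actions far from $g$ have negative coefficients, so their low targets *raise* $Q(g)$. If the actions near $g$ are superior, $Q(g)$ can exceed the optimal payoff. Fitting $s$ more accurately then does not dislodge $g$.

### 3.2 The Exploration Threshold for LVD

Let $d$ be binomial with parameters $(n,q)$, and put
$$J=\binom n2q^2,\qquad N=\frac{\mathbb E(d-\ell)_+}{p},\qquad \Pi=\Pr(d\le1)=\ell p^{n-1}.$$

**Theorem 1.** Consider LVD with $\zeta=1$.

(a) If $c\le\frac12$, $\sigma:=(1-c)\theta-(1+c)J>0$ and $w\ge3r/\sigma$, then no game has a trap.

(b) If $N/\Pi>\theta$, then some game with positive payoffs and a unique optimum has a strict trap for every $w\ge0$. The ratio $N/\Pi$ is nondecreasing in $\epsilon$. It is at least $J\frac{1-c}{1+c}$ when $c\le1$, and it exceeds $1$ when $c\ge8$.

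The proof is in Appendix C. Since $J\ge c^2/4$, the two parts meet as $\theta\to0$. Uniformly in $n$ and $m$, the critical exploration rate is
$$\epsilon_{\rm LVD}=\big(1+O(\sqrt\theta)\big)\,\frac m{m-1}\sqrt{\frac{2\theta}{n(n-1)}} .$$
Part (b) shows that the claim of Wan et al. does not extend to general games at high exploration rates, even with a superior batch of size one.

### 3.3 The Exploration Threshold for MVD

**Theorem 2.** Consider MVD with $\zeta=1$.

(a) If $4r<\theta^2p^{2n}$ and $w\ge3$, then no game has a trap.

(b) Fix $m,\alpha,e_0$. If $n$ is large enough and $c\ge\frac12\ln n$, then some game with positive payoffs and a unique optimum has a strict trap for every $w\ge0$.

The proof is in Appendix D. Suppose $c\le\frac12\ln n-\ln\ln n$. Then $r\le(\ln n)/n$ and $p^{2n}\ge(1-o(1))(\ln n)^2/n$, so (a) applies for large $n$. Hence
$$\epsilon_{\rm MVD}=(1+o(1))\,\frac m{m-1}\cdot\frac{\ln n}{2n}.$$
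A general monotonic mixer thus tolerates logarithmically more exploration than an affine one.

## 4 Global Convergence of Greedy-based Value Representation

### 4.1 Greedy Episodes

GVR already runs greedy test episodes. Training on them removes both thresholds.

**Proposition 2.** If $\zeta\le\theta^2/25$ and $w\ge1$, then no game has a trap under LVD or MVD, for any $n$, $m$ and $\epsilon$.

The proof is in Appendix E.

### 4.2 Convergence of Training

We now study training itself, for LVD with tabular utilities.

**Assumption 1.** There are $\gamma>0$ and $R\ge\alpha$ with $1-R\le\mathcal Q(u)\le1-\gamma$ for all $u\ne s$. Moreover, $s$ is superior at every other action.

With $e_0=0$, every game with a unique optimum satisfies this for some $\gamma,R$. Put
$$\chi=\min(\alpha,\gamma)/R,\qquad \rho=\zeta\epsilon/m .$$
For an additive function $f$, let $\|f\|$ be the least Euclidean norm of utility tables that sum to $f$.

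At each step, choose a greedy action $g$, breaking ties arbitrarily. Compute the targets and take a gradient step on $L/2$:
$$\mathcal U^a(j)\leftarrow\mathcal U^a(j)+\eta_t\Big(\mathbb E_{\pi_g}\big[(y-Q)\mathbf 1\{u^a=j\}\big]+w\,\mathbf 1\{g\ne s\}(1-Q(s))\mathbf 1\{s^a=j\}\Big). \tag{3}$$
The *sampled* version replaces the expectation by one draw from $\pi_g$. It replays the best action drawn so far toward its payoff, whenever that action is superior.

**Theorem 3 (Global convergence).** Suppose Assumption 1 holds and
$$40\ell/\chi\;\le\;w\;\le\;1/\kappa. \tag{4}$$
The following hold for all initial utilities.

(a) Run (3) with a constant step $\eta\le\chi\rho/(18n^2w^2)$. Then $Q_t\to Q^\star$ geometrically, and $s$ is the unique greedy action at every step after
$$T=O\Big(\frac1{\eta\chi\rho}\,\ln\frac{nw\,(1+\|1-Q_0\|/R)}{\rho}\Big).$$
The implied constant is absolute.

(b) Run the sampled version from an empty buffer, with deterministic positive steps satisfying $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Almost surely, $Q_t\to Q^\star$ and $s$ is the unique greedy action at all but finitely many steps.

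The proof is in Appendix F. Training first bounds the utilities and then keeps $Q(g)$ from falling much below the optimal payoff. After that, every non-optimal greedy action is overvalued, and the distance to $Q^\star$ contracts.

Two choices satisfy (4).

- **Original GVR:** $\zeta=1$, $\epsilon\le\chi/(80n)$ and $w=80/\chi$.
- **Any exploration rate:** $\zeta=\chi/(40n)$ and $w=40n/\chi$.

At the largest permitted $\epsilon$ and $\eta$, both make $T$ polynomial in $n$, $m$ and $1/\chi$. Discovering $s$ is a separate cost, and in unstructured games it requires of order $m^n$ samples. The second choice with $\epsilon=1$ needs $O(nm^n/\chi)$ samples in expectation.

For $\zeta=1$, the order $\epsilon=O(1/n)$ is necessary. If $c\ge\frac12$ and $e_0\le\alpha/130$, some game satisfies Assumption 1 with $\chi=1/130$ and has a strict trap for every $w$ (Appendix C.3). That trap is a fixed point of (3).

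### 4.3 Multi-step Tasks

Consider a fully observed finite-horizon task with finitely many states, where the time is part of the state. Give each state its own tables. In every iteration, take a full-batch step at every state, using the true Q values of the current greedy policy as payoffs.

**Corollary 1.** Suppose the optimal Q values at each state, after scaling, meet the conditions of Theorem 3(a). Then the greedy policy is optimal at all states after finitely many iterations, and it remains so.

*Proof.* Use backward induction. Once the greedy policy is permanently optimal at all later times, the payoffs at the current time are fixed at the optimal Q values. Theorem 3(a) then applies, whatever the tables are at that moment. ∎

## 5 A One-step Matrix Game

We illustrate Theorem 1 with an exact calculation. Take $\alpha=0.2$, $e_0=0.01$, $\zeta=\epsilon=1$, and the unscaled payoff
$$\mathcal Q=\begin{pmatrix}98&99\\100&0\end{pmatrix}.$$
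At $g=(1,1)$, both off-diagonal actions are superior. Put $\tau=1/(1+4w)$ and $v=22.6/(3.8+\tau)$. The linear fit is
$$Q=\begin{pmatrix}98+v&99-v\\100-\tau v&0.8(98+v)+v\end{pmatrix}.$$
Indeed, this matrix is additive, and its weighted residuals sum to zero in every row and column. Since $v>4.7$, the action $(1,1)$ is a strict trap for every $w\ge0$. The weight condition of Wan et al. reads $w>-\frac12$ here, so every weight satisfies it.

For these values of $n,m,\alpha,e_0$, Theorem 1 excludes traps in all games when $\epsilon\le0.3$ and $w$ is large enough. At $\epsilon=0.2$, the weight $w=11$ suffices. It produces a game with a trap whenever $\epsilon\ge0.44$.

## 6 Conclusion

With a suitable data distribution and replay weight, GVR drives a linear decomposition to the optimal joint action from any initialization. Under independent exploration alone, its guarantee holds only below a threshold, which we located for both LVD and MVD.

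The convergence theorem concerns tabular LVD with true Q values and data drawn around the current greedy action. For MVD we characterized STNs but did not prove convergence. For LVD with $\zeta=1$, we proved the order $1/n$ optimal for convergence, but not the dependence on $\chi$.

## A Related Work

### A.1 Fixed Points of Value Decomposition

ITS, SER and the notion of an STN are due to Wan et al. (2022). The closest later work is Tao et al. (2026), who find non-optimal or weakly stable points in several methods and note that GVR's guarantee rests on approximations. They use several rounds of factorization, with a joint critic choosing among the rounds. Their stability theorem assumes an exact monotonic fit and an unspecified, payoff-dependent bound on exploration.

Their centralized exploration is our $\pi_g$ with $\epsilon=1$, so mixing greedy and exploratory episodes is not a new idea. Our results concern a single factorization, give explicit conditions with matching counterexamples, and cover gradient training.

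### A.2 Convergence of Training

Wang et al. (2021a) prove a local convergence property of on-policy LVD. Hu et al. (2026) study the local stability of zero-loss points of unconstrained mixers. Ye et al. (2022) exhibit suboptimal local optima of gradient-trained decompositions and obtain optimality by passing to a sequential problem.

Optimistic updates that ignore low rewards have long been known to solve deterministic cooperative games (Lauer and Riedmiller, 2000). Zhang et al. (2025) use such updates to guide exploration. Theorem 3 instead concerns least-squares training of the decomposition itself. Its last step tracks the distance to a solution with a margin, as in perceptron proofs (Collins, 2002).

## B Notation and the Optimal STN

We work with deficits from the optimal payoff:
$$f=1-Q,\quad h=1-y,\quad x=f(g)=\min f,\quad z=f(s),\quad \Gamma=1-\mathcal Q(g),\quad H=\max(\alpha,\Gamma).$$
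We have $h(g)=\Gamma$, and $0\le h\le\Gamma$ on superior actions. On inferior actions, $h$ equals
$$\iota(x):=x+\alpha|1-x| .$$
Writing $x_\pm=\max(\pm x,0)$, we obtain
$$-x_-\le h\le H+2x_+,\qquad h-f\le H+|x|. \tag{5}$$
If $s$ is superior, then $\Gamma>e_0/(1+e_0)$, so $\Gamma\ge\theta H$ when $\theta<1$. In that case the linear fit is characterized by the normal equations
$$\mathbb E_{\pi_g}[(h-f)\phi]=wz\,\phi(s)\quad\text{for all additive }\phi. \tag{6}$$

**Proof of Proposition 1.** The action $g$ has positive payoff, and the other payoffs do not enter the loss. So we may rescale to $\mathcal Q(g)=1$. For MVD, the function $\alpha\mathbf 1\{u\ne g\}$ is monotone and equals its own target.

For LVD, symmetry shows that the fit of $t\,\mathbf 1\{u\ne g\}$ is affine in $d_g$. The variance of $d_g$ is $c(\ell-c)$, and its covariance with $\mathbf 1\{u\ne g\}$ is $c(1-\kappa)$. The fit is therefore
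$$t\omega+t\,\frac{1-\kappa}{\ell-c}\,d_g,\qquad \omega=\frac{\kappa\ell-c}{\ell-c}\in[0,\kappa].$$
The equation $t=\iota(t\omega)$ is solved by $t=\alpha/(1-(1-\alpha)\omega)\le1$. The slope is positive, so the STN is strict. ∎

For $g=s$, write this solution as $f^\star=1-Q^\star=x^\star+\beta d_s$. Since $\alpha\le t\le\alpha/(1-\kappa)$, inequality (1) gives
$$0\le x^\star\le\frac{\kappa\alpha}{1-\kappa},\qquad (1-\kappa)\alpha\le\beta\ell\le\frac{\alpha}{1-\kappa}. \tag{7}$$

## C Proof of Theorem 1

All expectations in this appendix are under $\mu=\mu_g$.

### C.1 Absence of Traps

Suppose $(g,f)$ is a trap. For sets $A_a\ni g^a$, define
$$K_A(u)=1+\sum_a\Big(\frac{\mathbf 1\{u^a\in A_a\}}{\mu^a(A_a)}-1\Big).$$
Then $\mathbb EK_A=1$ and $K_A\ge1-d_g$. Since $f$ is additive, $\mathbb E[fK_A]=\mathbb E[f\mid u^a\in A_a\text{ for all }a]$. Also,
$$\mathbb E(K_A)_-\le\mathbb E(d_g-1)_+=c-\kappa\le J,\qquad \mathbb E[(K_A)_+;\,u\ne g]\le1+(c-\kappa)-p^n=c .$$
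Combining these with (5) and $p^n\ge1-c$ gives
$$\mathbb E[hK_A]\ge\big((1-c)\theta-J\big)H-c\,x_--2Jx_+. \tag{8}$$

**Case $z\le0$.** Here $x\le0$. Take $A_a=\{g^a,s^a\}$. Then
$$\mathbb E[fK_A]=\frac{px+rz}{p+r}\le\frac x2,\qquad K_A(s)\ge1 .$$
By (6), $\mathbb E[hK_A]\le-x_-/2$. This contradicts (8), since $c\le\frac12$ and $\sigma>0$.

**Case $z>0$.** Choose $a$ with $s^a\ne g^a$. Applying (6) to $\phi=\mathbf 1\{u^a=s^a\}$ and using (5) gives
$$wz\le r(H+|x|). \tag{9}$$
We claim that $wz\,K(g,s)\le cJ(H+|x|)$. If $d_g(s)\ge2$, then $K(g,s)<0$, because $\ell<2$. If $d_g(s)=1$, then $K(g,s)=(n-1)q/p\le c$. The point $u=s$ contributes negatively to the expectation behind (9), so the factor $r$ there improves to $r(1-p^{n-1})\le(n-1)q^2\le J$. This proves the claim.

Now take $A_a=\{g^a\}$, so that $K_A=K(g,\cdot)$. Equations (6) and (8) give
$$x=\mathbb E[hK_A]-wz\,K(g,s)\ge\sigma H-c(1+J)x_--(2+c)Jx_+ .$$
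As $c\le\frac12$ and $J\le\frac18$, this forces $x>\frac34\sigma H$. Since $z\ge x$, inequality (9) yields $w\le r(1+H/x)<3r/\sigma$, a contradiction. ∎

### C.2 A Trap for Every Replay Weight

Fix $g$ and let $k=\lfloor\ell\rfloor$. Then $1\le k\le n-1$, and $k>c-1$ because $\ell=c+p$. Choose $s$ with $d_g(s)=k$. Suppose $0<\delta<\Gamma<1$ satisfy
$$(1+e_0)(1-\Gamma)<1-\delta,\qquad \delta+(\Gamma-\delta)\Pi<(\alpha-\delta)N. \tag{10}$$
If $N/\Pi>\theta$, we can take $\Gamma$ slightly above $\alpha\theta$ and $\delta$ small.

Give $s$ payoff $1$. Give the other actions with $1\le d_g\le k$ payoff $1-\delta$. Give all remaining actions, including $g$, payoff $1-\Gamma$. The inferior actions at $g$ are exactly those with $d_g>k$.

**The fit for a given inferior target.** Treat the value $t$ of $h$ on inferior actions as a free parameter. Write $h=\hat h-\delta\mathbf 1\{u=s\}$, where $\hat h$ depends only on $d_g$. The additive projection of $\hat h$ is $\bar h+D(d_g-c)$, where
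$$\bar h=\mathbb E\hat h,\qquad D=(t-\delta)\Pr\big(\mathrm{Bin}(n-1,q)=k\big)-(\Gamma-\delta)p^{n-1}.$$
Its value at $g$ is
$$\bar h-cD=\mathbb E[\hat h\,K(g,\cdot)]=\delta+(\Gamma-\delta)\Pi-(t-\delta)N .$$
By (10), this is negative at $t=\alpha>\delta$, so $D>0$ there. Hence $D$ vanishes at some $t_0\in(\delta,\alpha)$. On $[t_0,\alpha]$ we have $D\ge0$ and $\bar h>\delta$.

The solution of (6) is
$$f=\bar h+D(d_g-c)-\lambda K(s,\cdot),\qquad \lambda=\delta\mu(s)+wz=\frac{\delta\mu(s)+w\big(\bar h+D(k-c)\big)}{1+wK(s,s)} .$$
Put $x=f(g)$, which is not yet known to be the minimum. Moving one agent off its action in $g$ raises $f$ by $D$, $D-\lambda/r$ or $D+\lambda/p$. So $g$ is strictly greedy if $|\lambda|<rD$. Also, $z=x+k(D-\lambda/r)$.

**Claim: if $t\in[t_0,\alpha]$ and $x\le0$, then $|\lambda|<rD$.** The bound $\lambda>-rD$ holds for every $t\in[t_0,\alpha]$, because $k-c>-1$ and $K(s,s)\ge1/r$.

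Suppose $\lambda\ge rD$. Then $z\le x\le0$, so $rD\le\lambda\le\delta\mu(s)\le\delta rp^{n-1}$. Since $0\le K(s,g)\le c/p$ and $r\le p$,
$$x=\bar h-cD-\lambda K(s,g)\ge\bar h-2\delta cp^{n-1}\ge\bar h-\delta>0 .$$
Here we used $cp^{n-1}=nq(1-q)^{n-1}\le\frac12$. This contradiction proves the claim.

**Self-consistency.** At $t_0$ we have $D=0$, so the claim gives $x>0$. At $t=\alpha$ we have $x<0$, for the following reason. If $\lambda\ge0$, then $x\le\bar h-cD<0$. If $\lambda<0$, then $x<z<0$.

Thus $x$, which is affine in $t$, vanishes at some $t_1<\alpha$ and is nonpositive on $[t_1,\alpha]$. The continuous function $t-\iota(x)$ is negative at $t_1$ and nonnegative at $\alpha$. At one of its zeros, $t$ is the ITS target. By the claim, $(g,f)$ is then a strict trap. ∎

### C.3 Bounds on $N/\Pi$

We have $N=\mathbb E\big(1-n+\sum_aX_a/p\big)_-$, where the $X_a$ are independent Bernoulli$(p)$ variables. To pass to $p'<p$, multiply each $X_a$ by an independent Bernoulli$(p'/p)$ variable. This preserves the conditional mean of $X_a/p$. By Jensen's inequality, $N$ is nondecreasing in $\epsilon$. Clearly $\Pi$ is nonincreasing.

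For $c\le1$, the event $d=2$ gives $N\ge(2-\ell)Jp^{n-3}$. Since $\ell\le1+c$, we get $N/\Pi\ge J\frac{1-c}{1+c}$.

At $c=\frac12$, the same bound gives $N\ge\frac12\cdot\frac1{16}\cdot\frac12=\frac1{64}$. By monotonicity, $N\ge\frac1{64}$ for all $c\ge\frac12$. For $c\ge8$, we have $\Pi\le\ell\exp(1-\ell)\le8\exp(-7)<\frac1{64}$. This completes Theorem 1.

Finally, if $c\ge\frac12$ and $e_0\le\alpha/130$, then $\delta=\alpha/130$ and $\Gamma=2\delta$ satisfy (10). The resulting game satisfies Assumption 1 with $\gamma=\delta$ and $R=\alpha$, as stated in Section 4.2.

## D Proof of Theorem 2

Write $P=p^n$. In terms of deficits, a better-ranked action never increases $f$.

### D.1 Absence of Traps

Suppose $(g,f)$ is a trap. If $x<0$, then $\min h>x$. Replacing $f$ by $\max(f,\min h)$ keeps it monotone and lowers the loss. Hence $x\ge0$, and so $h\ge0$.

Choose $a$ with $s^a\ne g^a$, and put $t=\max(x,P\Gamma)$. Define $f'=0$ where $u^a=s^a$, and $f'=\max(f,t)$ elsewhere. This function is monotone once agent $a$ ranks $s^a$ first. We bound the change in loss in three parts.

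- On the slice $u^a=s^a$, the loss rises by at most $r(H+2x)^2$.
- The replay term falls by $wz^2\ge wx^2$.
- Off the slice, each squared error rises by at most $t^2-x^2$. At $g$ it changes by exactly $t^2-x^2-2\Gamma(t-x)$. The total change is at most $t^2-x^2-2P\Gamma(t-x)=-(P\Gamma-x)_+^2$.

Minimality of $f$ therefore gives
$$(P\Gamma-x)_+^2+wx^2\le2rH^2+8rx^2 .$$
Since $8r<2$ and $w\ge3$, we obtain
$$\tfrac12P^2\Gamma^2\le(P\Gamma-x)_+^2+x^2\le2rH^2 .$$
Thus $\theta^2P^2\le4r$, a contradiction. ∎

### D.2 A Trap for Every Replay Weight

Fix $\Gamma\in(\alpha\theta,\alpha)$, and take $0<\delta\le P$ with $(1+e_0)(1-\Gamma)<1-\delta$. Use the payoffs of Appendix C.2, now with $k=\lfloor c\rfloor$ and $d_g(s)=1$.

**The candidate.** Let $x\in[0,\Gamma]$ minimize over the real line the function
$$\Lambda(v)=P(\Gamma-v)^2+\sum_{1\le d_g(u)\le k}\mu(u)\,(v-h(u))_+^2+w\,v_+^2 .$$
This involves no inferior target. Set $h=\iota(x)\ge\alpha$ on inferior actions. Define $f(g)=x$, and $f=\max(x,h)$ elsewhere.

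The function $f$ is monotone if each agent ranks $g^a$ first and ranks $s^a$ second when $s^a\ne g^a$. Each non-greedy individual action increases $f$ at some point with $d_g=k$, so $g$ is strictly greedy. The loss of $f$ is $\Lambda(x)\le\Lambda(0)=P\Gamma^2$.

Any $f'$ that is minimal at $g$ has loss at least $\Lambda(f'(g))\ge\Lambda(x)$. It remains to show that every other monotone $f'$ has loss above $P\Gamma^2$.

**Other rankings.** For such an $f'$, let $I\ne\emptyset$ be the set of agents that do not rank $g^a$ first. Choose $I'\subseteq I$ of size $i=\min(|I|,\lceil1/q\rceil)$. Among the actions that agree with $g$ on $I'$, let $Z$ consist of those with $d_g=k$, and $W$ of those with $d_g<k$.

Below, implied constants depend only on $m,\alpha,\Gamma$. Since $p\ge1/m$, we have $p^i=\Omega(1)$. The $\mathrm{Bin}(n-i,q)$ distribution has mean in $[c-2,c]$ and variance $\Theta(c)\to\infty$. The de Moivre–Laplace theorem gives
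$$\mu(Z)=\Omega(c^{-1/2}),\qquad \mu(W)=\Omega(1).$$

For $u\in Z$ and $a\in I'$, obtain $u'$ by giving agent $a$ its top-ranked action. Then $f'(u')\le f'(u)$, while $h(u')-h(u)\ge\alpha-\Gamma$. So the two squared errors sum to at least $(\alpha-\Gamma)^2/2$.

Each $u$ lies in $i$ such pairs. Each $u'$ lies in one, and $\mu(u')\ge r\mu(u)$. Weighting each pair by $\min(1/i,r)\mu(u)$ shows that the loss outside $W$ is
$$\Omega\big(\min(1,ir)\,c^{-1/2}\big). \tag{11}$$

If $i=\lceil1/q\rceil$, then $ir\ge1/(m-1)$. For large $n$, (11) then exceeds $\exp(-c)\ge P\Gamma^2$.

Otherwise $I'=I$, so $f'\ge f'(g)$ on $W$. The loss on $W$ is then at least
$$\min_v\Big[P(\Gamma-v)^2+(\mu(W)-P)(v-\delta)_+^2\Big]=P\Big(1-\frac P{\mu(W)}\Big)(\Gamma-\delta)^2\ge P\Gamma^2-O(P^2).$$
Here $P^2\le\exp(-2c)\le1/n$, whereas (11) is $\Omega(r/\sqrt c)=\Omega(\sqrt c/n)$. The total exceeds $P\Gamma^2$ for large $n$. ∎

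## E Proof of Proposition 2

At a trap, $z\ge x$ and $w\ge1$. The loss is therefore at least
$$(1-\kappa)\big[(\Gamma-x)^2+x_+^2\big]\ge\frac{1-\kappa}5\,(\Gamma+|x|)^2 .$$
Choose $a$ with $s^a\ne g^a$. The function $f'=\Gamma\mathbf 1\{u^a\ne s^a\}$ belongs to both classes and is exact at $g$ and at $s$. By (5), its loss is at most
$$\kappa(H+2|x|)^2\le\frac{4\kappa}{\theta^2}\,(\Gamma+|x|)^2 .$$
Since $\kappa\le\zeta\le\theta^2/25$, this is strictly smaller, a contradiction. ∎

## F Proof of Theorem 3

Expectations are under $\pi_g$ unless marked otherwise. We use the following consequences of Assumption 1, (1) and (4):
$$H\le R,\qquad \rho\le\kappa\le\frac1w\le\frac1{40},\qquad c\le\frac\ell w,\qquad \frac{R\ell}w\le\frac{\min(\alpha,\gamma)}{40}.$$

### F.1 Geometry of the Update

The norm $\|\cdot\|$ makes the additive functions a Euclidean space. Evaluation at $u$ is represented by $v_u=n-d_u$. That is, $\langle f,v_u\rangle=f(u)$ and $\|v_u\|^2=n$. Update (3) becomes $f\leftarrow f+\eta_tF$, where
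$$\langle F,\phi\rangle=\mathbb E[(h-f)\phi]-w\,\mathbf 1\{g\ne s\}\,z\,\phi(s).$$

Write $f=\sum_af^a$ with all $f^a$ having the same mean under $\mu_g$. Independence gives
$$\mathbb E_{\mu_g}f^2\ge\sum_a\mathbb E_{\mu_g}(f^a)^2\ge r\sum_{a,j}f^a(j)^2 .$$
Let $\bar f$ be the uniform average of $f$. The last display, additivity and Cauchy–Schwarz give, respectively,
$$\mathbb Ef^2\ge\rho\|f\|^2,\qquad \mathbb Ef=(1-\zeta\epsilon)x+\zeta\epsilon\bar f,\qquad |\bar f|\le\sqrt{n/m}\,\|f\|. \tag{12}$$

Put $b=R/\sqrt{w\rho}\ge R$ and $M=3nw$. By (5),
$$\|F\|\le\sqrt n\,R+(3+w)n\|f\|\le M\max(b,\|f\|). \tag{13}$$
The same bound holds for a sampled direction once $s$ is in the buffer.

Finally, define
$$B(f)=\Big(1-\frac1w\Big)f(s)+\frac1w\min f,\qquad \psi=\Big(1-\frac1w\Big)v_s+\frac1w\,v_g .$$
Then $x\le B\le z$. The function $B$ is $\sqrt n$-Lipschitz, and $B(f+\phi)\le B(f)+\langle\phi,\psi\rangle$ for every additive $\phi$.

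### F.2 Drift Inequalities

**Lemma 1.** Let $\Delta=f-f^\star$. For every additive $f$ and every greedy $g$:

1. $\langle F,f\rangle\le-\frac\rho2\|f\|^2+\frac54\rho b^2$.
2. If $B\ge3R/w$, then $\langle F,\psi\rangle\le-nB/2$.
3. If $g=s$, then $\langle F,\Delta\rangle\le-\frac\rho2\|\Delta\|^2$ and $\|F\|\le3n\|\Delta\|$.
4. If $g\ne s$, $\|f\|^2\le8b^2$ and $x\le4R/w$, then $\langle F,\Delta\rangle\le-20\chi\rho b^2$.

*Proof of 1.* For $u\ne g$, we have $(h-f)f\le\frac12(h^2-f^2)\le R^2+4x^2-\frac12f^2$. Therefore
$$\mathbb E[(h-f)f]\le-\tfrac12\mathbb Ef^2-\Big(\frac{1-\kappa}2-4\kappa\Big)x^2+\kappa R^2+\Gamma x_+ .$$
The $x^2$ term is nonpositive. If $g=s$, then $\Gamma=0$. Otherwise the replay term contributes $-wz^2$, and
$$\Gamma x_+-wz^2\le Rx_+-wx_+^2\le R^2/(4w).$$
Now use (12) and $\kappa R^2\le R^2/w=\rho b^2$.

*Proof of 2.* We have $0\le\psi\le n$ and $z\ge B>0$. If $g\ne s$, then (5) and the identity $(w-1)z=wB-x$ give
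$$\langle F,\psi\rangle\le n\big(R+|x|-(w-1)z\big)=n(R+2x_+-wB)\le n\big(R-(w-2)B\big)\le-nB/2 .$$
If $g=s$, then $x=z=B$ and $\kappa R\le B/3$. So
$$\langle F,\psi\rangle\le-n(1-\kappa)B+n\kappa(R+B)\le-nB/2 .$$

*Proof of 3.* Let $h^\star$ be the target at $f^\star$, where the drift vanishes. Then $F=\mathbb E[(h-h^\star-\Delta)v_u]$. The difference $h-h^\star$ is zero at $s$. Elsewhere it is at most $2|\Delta(s)|$ in absolute value, because $\iota$ is 2-Lipschitz. This gives the bound on $\|F\|$. It also gives
$$\langle F,\Delta\rangle\le-\mathbb E\Delta^2+\tfrac12\mathbb E[\Delta^2;\,u\ne s]+2\kappa\Delta(s)^2\le-\tfrac12\mathbb E\Delta^2,$$
where we used $2\kappa\le(1-\kappa)/2$. Apply (12).

*Proof of 4.* Put $d=d_s(g)\ge1$ and $\varphi=f^\star-\beta d$. The triangle inequality gives $|\varphi-x^\star|\le\beta d_g$. Split the drift as
$$\langle F,\Delta\rangle=-\beta d\,\mathbb E[h-f]+\mathcal R,\qquad \mathcal R=\mathbb E[(h-f)(f-\varphi)]-wz(z-x^\star).$$

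We first bound the main term. By (12) and $\zeta\epsilon n\le2c$,
$$\zeta\epsilon|\bar f|\le\sqrt{2c\rho}\,\|f\|\le4R\sqrt{c/w}\le4R\ell/w\le\gamma/10 .$$
Also $x_+\le\gamma/10$ and $\kappa+\zeta\epsilon\le1$. Using (5), (12) and $\Gamma\ge\gamma$,
$$\mathbb E[h-f]\ge(1-\kappa)\Gamma-\kappa x_--(1-\zeta\epsilon)x-\zeta\epsilon\bar f\ge(1-\kappa)\Gamma-\gamma/5\ge\tfrac34\Gamma .$$
By (7), the main term is at most $-0.73\,\alpha\Gamma/\ell$.

The remainder $\mathcal R$ has three parts.

- At $u=g$, we have $x\le\Gamma$ and $x^\star\ge0$. The contribution is $(1-\kappa)(\Gamma-x)(x-x^\star)\le4\Gamma R/w-(1-\kappa)x^2$.
- For $u\ne g$, we have $(h-f)(f-\varphi)\le\frac14(h-\varphi)^2\le H^2+4x^2+(x^\star)^2+\beta^2d_g^2$. By (1), these points contribute at most $\kappa\big(H^2+4x^2+(x^\star)^2+\beta^2\ell^2\big)$.
- The replay term is at most $w(x^\star)^2/4\le\kappa\alpha^2/(4(1-\kappa)^2)$, by (7) and $w\kappa\le1$.

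The $x^2$ terms have a nonpositive sum. Using (7) again, and $HR\le H\min(\alpha,\Gamma)/\chi=\alpha\Gamma/\chi$, we obtain
$$\mathcal R\le\frac{4\Gamma R}w+3\kappa H^2\le\frac{7HR}w\le\frac7{40}\cdot\frac{\alpha\Gamma}\ell .$$
Therefore
$$\langle F,\Delta\rangle\le-\frac{\alpha\gamma}{2\ell}\le-\frac{\chi^2R^2}{2\ell}\le-\frac{20\chi R^2}w=-20\chi\rho b^2. \qquad∎$$

Part 1 at $f^\star$ gives $\|f^\star\|^2\le\frac52b^2$. So $\|f\|^2\le8b^2$ implies $\|\Delta\|^2\le20b^2$.

Also, $\|v_u-v_s\|^2=2$ when $d_s(u)=1$. Hence $s$ is the unique greedy action whenever $\|\Delta\|<\beta/\sqrt2$. By (7) and (4), $\beta\ge\alpha/(2\ell)\ge20R/w$.

### F.3 Full-batch Updates

The condition on the step is $\eta M^2\le\chi\rho/2$.

**Stage 1: bounded utilities.** Part 1 and (13) give
$$\|f_{t+1}\|^2\le(1-\eta\rho/2)\|f_t\|^2+3\eta\rho b^2 .$$
So $\|f_t\|^2\le6b^2+(1-\eta\rho/2)^t\|f_0\|^2$. After $O\big((\eta\rho)^{-1}\ln(2+\|f_0\|/R)\big)$ steps, $\|f_t\|^2\le8b^2$ holds permanently.

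**Stage 2: a high greedy value.** From then on, one step changes $B$ by at most $3\sqrt n\,\eta Mb\le R/w$. When $B\ge3R/w$, part 2 gives $B_{t+1}\le(1-\eta n/2)B_t$. At the start of this stage, $B\le\sqrt{8n}\,b\le R\sqrt{8n/\rho}$. After $O\big((\eta n)^{-1}\ln(nw/\rho)\big)$ more steps, $x\le B\le4R/w$ holds permanently.

**Stage 3: contraction.** If $g\ne s$, part 4 gives
$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-40\eta\chi\rho b^2+8\eta^2M^2b^2\le(1-\eta\chi\rho)\|\Delta_t\|^2 .$$
If $g=s$, part 3 gives
$$\|\Delta_{t+1}\|^2\le(1-\eta\rho+9\eta^2n^2)\|\Delta_t\|^2\le(1-\eta\rho/2)\|\Delta_t\|^2 .$$
Thus convergence is geometric. After $O\big((\eta\chi\rho)^{-1}\ln(w/\rho)\big)$ further steps, $\|\Delta_t\|^2$ has fallen from at most $20b^2$ to below $\beta^2/2$. Adding the three stages proves (a). ∎

### F.4 Sampled Updates

Each draw equals $s$ with conditional probability at least $\zeta r^n$. So $s$ enters the buffer at an almost surely finite time. Condition on the history up to that time. Afterwards $f_{t+1}=f_t+\eta_t(F_t+\xi_t)$, where $\xi_t$ is a martingale difference and $F_t+\xi_t$ obeys (13).

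**Boundedness.** We use the theorem of Robbins and Siegmund (1971). Suppose nonnegative adapted sequences satisfy $\mathbb E_tV_{t+1}\le(1+a_t)V_t+a'_t-a''_t$, with $\sum a_t$ and $\sum a'_t$ finite. Then almost surely $V_t$ converges and $\sum a''_t<\infty$.

Take $V(f)=(\|f\|-\sqrt5\,b)_+^2$. This is the squared distance to a ball, so its gradient is 2-Lipschitz. Part 1 gives $\langle\nabla V,F\rangle\le-\rho V/2$. With (13),
$$\mathbb E_tV_{t+1}\le(1+2M^2\eta_t^2)V_t+10M^2b^2\eta_t^2-\tfrac\rho2\eta_tV_t .$$
Since $\sum\eta_t=\infty$, it follows that $V_t\to0$. So $f_t$ is almost surely bounded, and eventually $\|f_t\|^2\le8b^2$. The martingales $\sum\eta_t\langle\xi_t,\psi_t\rangle$ and $\sum\eta_t\langle\xi_t,\Delta_t\rangle$ then have finite conditional variance sums, so they converge almost surely.

**A deterministic fact.** Suppose $X_{t+1}-X_t\to0$ and $\sum\nu_t$ converges. Suppose also that, for some $a>0$ and all large $t$,
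$$X_t\ge X^\circ\quad\Longrightarrow\quad X_{t+1}\le X_t-a\eta_t+\nu_t .$$
Then $\limsup X_t\le X^\circ$. Indeed, the sequence cannot stay above $X^\circ$, since $\sum\eta_t=\infty$. Every late excursion above $X^\circ$ starts at $X^\circ+o(1)$ and gains at most a late block sum of the $\nu_t$, which is $o(1)$.

**Conclusion.** Apply this fact to $X_t=B(f_t)$, with $X^\circ=3R/w$ and $\nu_t=\eta_t\langle\xi_t,\psi_t\rangle$. By part 2, eventually $x\le4R/w$.

Now apply it to $X_t=\|\Delta_t\|^2$, with any $X^\circ>0$ and
$$\nu_t=2\eta_t\langle\xi_t,\Delta_t\rangle+\eta_t^2\|F_t+\xi_t\|^2 .$$
Parts 3 and 4 supply the drift. Hence $\Delta_t\to0$ almost surely, and $s$ is eventually the unique greedy action. This proves (b). ∎
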